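# A Short Proof of the Estimation-Induced Outage Capacity Theorem for Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A code designed from a channel estimate must work on most of the channels that could have produced that estimate. For finite input and output alphabets, a given estimate and an input cost constraint, Piantanida, Matz and Duhamel characterized the largest rate at which this is possible, together with a strong converse. We give a short, self-contained proof of their theorem. We replace the unknown channel law by its maximized likelihood, which dominates every memoryless channel, satisfies Bayes' rule, and has only polynomial total mass. Feinstein's greedy construction, applied to this single function, gives a deterministic code with small maximal error on all the required channels at once. The same function gives the strong converse in one summation. No packing lemma, expurgation, quantization of the channel family, or estimate of the size of a type class is needed.

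## 1. Introduction

A receiver that learns the channel from a short training sequence is left with a range of plausible channel laws, usually a continuum. A guarantee of service then asks for one code that protects every message under all of these laws, apart from a set of prescribed probability $\gamma$. The largest rate of such codes is the *estimation-induced outage capacity* of Piantanida, Matz and Duhamel [1].

We begin with their model. A discrete memoryless channel (DMC) has finite alphabets $\mathscr X,\mathscr Y$ and a transition law $W_\theta$ indexed by a state $\theta\in\Theta$. The state is fixed during a block, so that $W_\theta^n(\mathbf y|\mathbf x)=\prod_i W_\theta(y_i|x_i)$. The transmitter and receiver have only estimates $\hat\theta=(\hat\theta_T,\hat\theta_R)$, and the conditional law of $\theta$ given $\hat\theta$ is known.

The argument in [1] extends the maximal code lemma by means of common images and robust typical sets. The journal version [2], which adds time-varying states that we do not consider, remarks that universal decoders give another proof. Indeed, the problem is close to coding for a compound channel. Blackwell, Breiman and Thomasian [3] and Wolfowitz [4] solved that problem by approximating an infinite family of channels by a finite one. Csiszár and Körner [5, Ch. 10] use instead a packing lemma and Goppa's maximum mutual information decoder [6].

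Among later works, Lomnitz and Feder [7] analyze that decoder when the terminals share randomness. Elkayam and Feder [8] build universal decoders from a maximum likelihood envelope and derandomize over subexponential families. Loyka and Charalambous [9] prove a compound Feinstein lemma for a receiver that knows the state. Yagi, Han and Nomura [10] obtain an equivalent capacity formula when the error probability is averaged over the state.

Our ingredients are classical. The greedy construction is Feinstein's [11]. The maximized likelihood and its total mass come from Shtarkov's work on source coding [12], and the decoding statistic is Goppa's. Threshold tests between universal dominating measures were used by Hayashi [13], [14], with codewords supplied by the packing lemma. The converse follows the change-of-measure pattern of Wolfowitz [15] and of Hayashi and Nagaoka [16].

What we add is to use the maximized likelihood to *select the codewords*. The selection rule then involves no channel, so neither the size of the family nor the maximal error criterion requires a separate step. Section 2 states the theorem, and Section 3 and the Appendix prove it. Section 4 compares the argument with earlier ones.

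## 2. Problem Statement and Main Result

This section fixes the definitions and states Theorem 2.1 of [1]. Logarithms are natural.

### 2.1 Problem Definition

As in [1], the estimate $\hat\theta$ is given first and the code is chosen for that value. We therefore drop it from the notation and write $\mu=\Pr(\,\cdot\,|\hat\theta)$. Here $(\Theta,\mu)$ may be any probability space on which $\theta\mapsto W_\theta$ is measurable. Subsets of $\Theta$ are understood to be measurable.

A length-$n$ code of size $M$ consists of codewords $\mathbf x_1,\dots,\mathbf x_M\in\mathscr X^n$ and disjoint decoding sets $D_1,\dots,D_M\subseteq\mathscr Y^n$. (The size is written $M_{\theta,\hat\theta}$ in [1]. The message set, encoder and decoder do not depend on $\theta$, which enters only through the error probability.) The set of states in which the code is reliable is

$$
\Lambda_\epsilon=\Big\{\theta\in\Theta:\ \max_m W_\theta^n(D_m^c|\mathbf x_m)\le\epsilon\Big\}.
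$$

Let $\Gamma:\mathscr X\to[0,\infty)$ be a cost function, and put $\Gamma(P)=\sum_aP(a)\Gamma(a)$ for a distribution $P$. The budget $\mathcal P=\mathcal P(\hat\theta_T)$ is assumed feasible, that is, $\mathcal P\ge\min_a\Gamma(a)$. The cost of a word $\mathbf x$ is $n^{-1}\sum_i\Gamma(x_i)$.

Fix $0<\epsilon<1$ and $0\le\gamma<1$. A code is *admissible* if every codeword has cost at most $\mathcal P$ and $\mu(\Lambda_\epsilon)\ge1-\gamma$. Constraining only the average cost of the codewords gives the same capacity (Remark 3.3).

A rate $R$ is *$(\epsilon,\gamma)$-achievable* if, for every $\delta>0$ and all large $n$, some admissible code has $n^{-1}\log M\ge R-\delta$. Let $C_\epsilon(\gamma)$ be the largest such rate. The estimation-induced outage capacity is $C(\gamma)=\lim_{\epsilon\downarrow0}C_\epsilon(\gamma)$.

### 2.2 Coding Theorem

Let $I(P,W)$ be the mutual information of the joint distribution $(P\circ W)(a,b)=P(a)W(b|a)$, and define

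$$
\mathscr C(P)=\sup_{\Lambda:\ \mu(\Lambda)\ge1-\gamma}\ \inf_{\theta\in\Lambda}I(P,W_\theta). \tag{1}
$$

**Theorem 2.1** (Piantanida, Matz and Duhamel [1]). *For finite alphabets, a given estimate $\hat\theta$, a feasible budget $\mathcal P$, and all $0\le\gamma<1$ and $0<\epsilon<1$,*

$$
C_\epsilon(\gamma)=C(\gamma)=\max_{P:\ \Gamma(P)\le\mathcal P}\mathscr C(P). \tag{2}
$$

The independence of $\epsilon$ is the strong converse. We write $C^*$ for the supremum of $\mathscr C(P)$ over $\Gamma(P)\le\mathcal P$, and show below that it is attained.

## 3. Proof of the Coding Theorem

We deduce the theorem from two bounds that hold at every block length. Throughout, "channel" means any DMC from $\mathscr X$ to $\mathscr Y$.

For a word $\mathbf z$ of length $n$, let $\hat P_{\mathbf z}$ be its empirical distribution, and give the word the weight

$$
q(\mathbf z)=\prod_{i=1}^n\hat P_{\mathbf z}(z_i)=e^{-nH(\hat P_{\mathbf z})}.
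$$

A pair $(\mathbf x,\mathbf y)$ is a word over $\mathscr X\times\mathscr Y$. Although $q$ is not a probability distribution, we define

$$
q(\mathbf y|\mathbf x)=\frac{q(\mathbf x,\mathbf y)}{q(\mathbf x)},\qquad
q(\mathbf x|\mathbf y)=\frac{q(\mathbf x,\mathbf y)}{q(\mathbf y)},\qquad
\hat I(\mathbf x,\mathbf y)=\frac1n\log\frac{q(\mathbf y|\mathbf x)}{q(\mathbf y)}.
$$

Thus $\hat I(\mathbf x,\mathbf y)$ is the mutual information of $\hat P_{\mathbf x,\mathbf y}$. For a set $S$ of words, $q(S)$ and $q(S|\mathbf x)$ denote the sums over its elements. Finally, put

$$
K=(n+1)^{|\mathscr X||\mathscr Y|},\qquad
B_t(\mathbf x)=\{\mathbf y:\ \hat I(\mathbf x,\mathbf y)\ge t\}.
$$

### 3.1 A Greedy Code Lemma for All Channels

**Theorem 3.1.** *Let $n,M\ge1$ be integers and let $t$ be real.*

1) Direct Part: *For every nonempty $A\subseteq\mathscr X^n$ there is a code of size $M$ with codewords in $A$ such that, for every channel $W$ and every $m$,*

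$$
W^n(D_m^c|\mathbf x_m)\le W^n\big(B_t(\mathbf x_m)^c\,\big|\,\mathbf x_m\big)+\frac{(M-1)K^2e^{-nt}}{q(A)}. \tag{3}
$$

2) Converse Part: *For every code of size $M$ and all channels $W_1,\dots,W_M$,*

$$
\sum_{m=1}^M\Big[W_m^n(D_m|\mathbf x_m)-W_m^n\big(B_t(\mathbf x_m)\,\big|\,\mathbf x_m\big)\Big]\le Ke^{nt}. \tag{4}
$$

The proof is in the Appendix. Note that in (4) each message may have its own channel. To control the terms involving $B_t$ we use Lemma A.2, which says that $\hat I$ concentrates around $I(\hat P_{\mathbf x},W)$, uniformly in $\mathbf x$ and $W$.

**Corollary 3.2.** *Let $0<\epsilon<1$, $0\le\gamma<1$ and $\delta>0$.*

*(i) Fix an input distribution $P$ and a real number $r$. For all large $n$ there is a code with $n^{-1}\log M\ge r-3\delta$, all of whose codewords have cost at most $\Gamma(P)$, and whose maximal error probability is at most $\epsilon$ on every channel $W$ with $I(P,W)\ge r$.*

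*(ii) For all large $n$, every admissible code has $n^{-1}\log M\le C^*+3\delta$.*

*Proof.* Take $s\in(0,1]$ from Lemma A.2 for this $\delta$, and let $\|\cdot\|$ be the Euclidean norm.

(i) Let

$$
A=\{\mathbf x:\ \|\hat P_{\mathbf x}-P\|\le s,\ \ \Gamma(\hat P_{\mathbf x})\le\Gamma(P)\}.
$$

Mix $P$ with the point mass at a cheapest letter $a_0$ to get $P'=(1-\frac s2)P+\frac s2\mathbf 1_{a_0}$. Then $\|P'-P\|\le s/\sqrt2<s$. Also, either $\Gamma(P')<\Gamma(P)$, or every letter in the support of $P'$ costs exactly $\Gamma(P)$. In both cases the law of large numbers gives $P'^n(A)\to1$. By Lemma A.1(a), $q(A)\ge P'^n(A)\ge\frac12$ for large $n$.

Apply the direct part with $t=r-2\delta$ and $M=\lceil e^{n(r-3\delta)}\rceil$. If $I(P,W)\ge r$, then $I(\hat P_{\mathbf x_m},W)\ge t+\delta$ by Lemma A.2(a). By Lemma A.2(b), the right side of (3) is therefore at most

$$
\frac1{ns^2}+2K^2e^{-n\delta}.
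$$

This bound does not depend on $m$ or $W$, and it tends to zero.

(ii) For an admissible code, $\Lambda_\epsilon$ is one of the sets allowed in (1), and it is nonempty because $\gamma<1$. Hence, for each $m$,

$$
\inf_{\theta\in\Lambda_\epsilon}I(\hat P_{\mathbf x_m},W_\theta)\le\mathscr C(\hat P_{\mathbf x_m})<C^*+\delta. \tag{5}
$$

Choose $\theta_m\in\Lambda_\epsilon$ with $I(\hat P_{\mathbf x_m},W_{\theta_m})<C^*+\delta$. Apply the converse part with $W_m=W_{\theta_m}$ and $t=C^*+2\delta$. In each bracket of (4), the first term is at least $1-\epsilon$, and the second is at most $1/(ns^2)$ by Lemma A.2(b). Thus

$$
M\Big(1-\epsilon-\frac1{ns^2}\Big)\le Ke^{n(C^*+2\delta)}. \tag{6}
$$

Since $\epsilon<1$ and $K$ is polynomial in $n$, the claim follows. ∎

*Proof of Theorem 2.1.* By Lemma A.2(a), the functions $I(\cdot,W_\theta)$ have a common modulus of continuity, which passes to infima and suprema. So $\mathscr C$ is continuous, and it attains the value $C^*$ at some $P$ in the nonempty compact set $\{P:\Gamma(P)\le\mathcal P\}$.

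Given $\delta>0$, use (1) to choose $\Lambda$ with $\mu(\Lambda)\ge1-\gamma$ and $I(P,W_\theta)\ge C^*-\delta$ for all $\theta\in\Lambda$. For all large $n$, Corollary 3.2(i) with $r=C^*-\delta$ gives a code of rate at least $C^*-4\delta$ that meets the budget and has $\Lambda_\epsilon\supseteq\Lambda$. Hence $C^*$ is $(\epsilon,\gamma)$-achievable.

By Corollary 3.2(ii), no larger rate is $(\epsilon,\gamma)$-achievable. Thus $C_\epsilon(\gamma)=C^*$ for every $0<\epsilon<1$, which proves (2). ∎

**Remark 3.3.** The converse also holds if only the average cost of the codewords is at most $\mathcal P$. On the compact set $\{P:\mathscr C(P)\ge C^*+\delta\}$ we have $\Gamma(P)>\mathcal P$, hence $\Gamma(P)\ge\mathcal P+\eta$ for some $\eta>0$ independent of $n$. By Markov's inequality, at least a fraction $\eta/(\mathcal P+\eta)$ of the codewords cost less than $\mathcal P+\eta$. These codewords satisfy (5), so (6) holds with $M$ replaced by $M\eta/(\mathcal P+\eta)$.

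## 4. Example and Discussion

We first show why output words are weighted by $q$ instead of being counted, and then list the steps that the proof saves.

### 4.1 A Two-State Channel

Take binary alphabets, no cost constraint, two equally likely states, and $\gamma<\frac12$. In one state the channel is noiseless. In the other it always outputs $0$. An admissible code must work in both, so $M=1$, in agreement with (2).

Counting outputs suggests a different answer. Let $A$ be the set of typical words for the uniform input. Any common image of $A$ under the two channels contains $A$, so it has about $2^n$ elements, while both conditional entropies are zero. The direct part of [1, Theorem 3.1] bounds the rate from below by the exponent of the image size minus the largest conditional entropy. Here it would give a rate near $\log2$, so that intermediate statement does not hold as printed. Theorem 2.1 is unaffected.

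The difficulty is that the output entropy and the conditional entropy must refer to the same state. The statistic $\hat I$ ensures this by computing both from the same pair of words.

### 4.2 Comparison with Earlier Proofs

Theorem 2.1 can be deduced quickly from the compound channel theorem with a cost constraint. One needs a strong converse that is uniform in the family, because $\Lambda_\epsilon$ varies with $n$. That deduction leaves the work inside the cited theorem, so the fair comparison is with its proof. The shortest complete route that we know is through the method of types [5].

| Task | Method of types [5] | This paper |
|---|---|---|
| Choosing codewords | Packing lemma, proved by random selection, type class size estimates and expurgation | The averaging inequality (8) |
| Bounding the error on all channels | A sum over pairs of conditional types | The pointwise bound $W^n\le q$ |
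| Strong converse | A constant composition subcode, then size estimates for typical sets | The sum (4) |

Both routes use the polynomial bound on the number of types and the continuity of mutual information. Beyond these, ours needs only the inequality of arithmetic and geometric means and a variance computation.

The proofs in [3], [4] must construct a finite approximating family and transfer error bounds back from it. Random coding arguments such as [7], [8] need derandomization and expurgation to give one code with small maximal error on a continuum of channels. These steps are absent here. The packing lemma does give more than our argument, namely the random coding error exponent, but Theorem 2.1 does not require it.

## 5. Conclusions

We have proved the finite-alphabet outage capacity formula of [1] and its strong converse by running the usual single-channel arguments on the maximized likelihood. The resulting codes are deterministic, and they depend on the estimate and its statistics only through the input distribution and the target rate. The proof relies on the alphabets being finite, so it does not cover the Ricean fading model used as an illustration in [1].

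## Appendix A. Auxiliary Results

We prove two standard lemmas and then Theorem 3.1. Let $N(a)$ count the occurrences of $a$ in $\mathbf x$, and let $N(a,b)$ count those of $(a,b)$ in $(\mathbf x,\mathbf y)$.

**Lemma A.1.** *For all words $\mathbf x,\mathbf y$ of length $n$:*

*(a) $W^n(\mathbf y|\mathbf x)\le q(\mathbf y|\mathbf x)$ for every channel $W$, and $P^n(\mathbf x)\le q(\mathbf x)$ for every distribution $P$.*

*(b) Each of $q(\mathscr Y^n|\mathbf x)$, $q(\mathscr X^n|\mathbf y)$ and $q(\mathscr Y^n)$ is at most $K$.*

*Proof.* Let $V(b|a)=N(a,b)/N(a)$ be the empirical channel, with a uniform row when $N(a)=0$. Then $q(\mathbf y|\mathbf x)=V^n(\mathbf y|\mathbf x)$. By the inequality of arithmetic and geometric means,

$$
\left(\frac{W^n(\mathbf y|\mathbf x)}{V^n(\mathbf y|\mathbf x)}\right)^{1/n}
\le\frac1n\sum_{i=1}^n\frac{W(y_i|x_i)}{V(y_i|x_i)}
=\sum_{a,b:\ N(a,b)>0}\frac{N(a)}n\,W(b|a)\le1 .
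$$

This is the first claim in (a).

The counts $N(a,b)\in\{0,\dots,n\}$ determine $V$, so $V$ belongs to a fixed set $\mathcal V$ of at most $K$ channels. Hence

$$
q(\mathscr Y^n|\mathbf x)\le\sum_{V\in\mathcal V}V^n(\mathscr Y^n|\mathbf x)\le K.
$$

Exchanging the alphabets gives $q(\mathscr X^n|\mathbf y)\le K$. The two unconditional claims are the case in which the conditioning alphabet has one letter. ∎

**Lemma A.2.** *For every $\delta>0$ there is $s\in(0,1]$, depending only on $\delta$ and the alphabets, such that for every channel $W$:*

*(a) $\|P-P'\|\le s$ implies $|I(P,W)-I(P',W)|\le\delta$.*

*(b) For all $n$ and all $\mathbf x\in\mathscr X^n$,*

$$
W^n\Big(\big\{\mathbf y:\ |\hat I(\mathbf x,\mathbf y)-I(\hat P_{\mathbf x},W)|>\delta\big\}\,\Big|\,\mathbf x\Big)\le\frac1{ns^2}.
$$

*Proof.* Mutual information is continuous on the compact set of distributions on $\mathscr X\times\mathscr Y$. Choose $s\in(0,1]$ so that it changes by at most $\delta$ between distributions at distance at most $s$. Since $\sum_bW(b|a)^2\le1$, we have $\|P\circ W-P'\circ W\|\le\|P-P'\|$, which gives (a).

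Under $W^n(\cdot|\mathbf x)$, the count $N(a,b)$ is binomial with mean $N(a)W(b|a)$, and its variance is at most its mean. Therefore

$$
\mathbb E\,\|\hat P_{\mathbf x,\mathbf y}-\hat P_{\mathbf x}\circ W\|^2\le\frac1{n^2}\sum_{a,b}N(a)W(b|a)=\frac1n .
$$

By Markov's inequality, this distance exceeds $s$ with probability at most $1/(ns^2)$, which gives (b). ∎

*Proof of Theorem 3.1.* We start with the direct part. On $B_t(\mathbf x)$ we have $q(\mathbf y)\le e^{-nt}q(\mathbf y|\mathbf x)$, so Lemma A.1(b) gives

$$
q\big(B_t(\mathbf x)\big)\le Ke^{-nt}. \tag{7}
$$

By definition, $q(\mathbf x)q(\mathbf y|\mathbf x)=q(\mathbf y)q(\mathbf x|\mathbf y)$. Hence, again by Lemma A.1(b), every $S\subseteq\mathscr Y^n$ satisfies

$$
q(A)\min_{\mathbf x\in A}q(S|\mathbf x)\le\sum_{\mathbf x\in A}q(\mathbf x)\,q(S|\mathbf x)=\sum_{\mathbf y\in S}q(\mathbf y)\,q(A|\mathbf y)\le K\,q(S). \tag{8}
$$

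For $m=1,\dots,M$ in turn, let $S_m=\bigcup_{j<m}B_t(\mathbf x_j)$, choose $\mathbf x_m\in A$ to minimize $q(S_m|\mathbf x)$, and put $D_m=B_t(\mathbf x_m)\setminus S_m$. The sets $D_m$ are disjoint. By Lemma A.1(a), (8) and (7), every channel $W$ satisfies

$$
W^n(S_m|\mathbf x_m)\le q(S_m|\mathbf x_m)\le\frac{K\,q(S_m)}{q(A)}\le\frac{(M-1)K^2e^{-nt}}{q(A)}.
$$

Since $D_m^c=B_t(\mathbf x_m)^c\cup S_m$, this proves (3).

For the converse part, let $\mathbf y\notin B_t(\mathbf x_m)$. Then $W_m^n(\mathbf y|\mathbf x_m)\le q(\mathbf y|\mathbf x_m)\le e^{nt}q(\mathbf y)$. Consequently

$$
W_m^n(D_m|\mathbf x_m)-W_m^n\big(B_t(\mathbf x_m)\,\big|\,\mathbf x_m\big)\le e^{nt}q(D_m).
$$

The decoding sets are disjoint, so $\sum_mq(D_m)\le q(\mathscr Y^n)\le K$. Summing over $m$ proves (4). ∎
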